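# Langevin Dynamics and Gradient Flow Recover All Spikes at the Rank-One Threshold for Multi-Spiked Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-spiked tensor PCA, where $r$ orthonormal vectors in $\mathbb R^N$ must be estimated from $M$ noisy observations of a tensor of order $p\ge3$. For Langevin dynamics and gradient flow on the empirical risk, Ben Arous, Gerbelot and Piccolo showed that about $N^{p-2}$ samples suffice to find the first spike. Their guarantees for the remaining spikes require about $N^{p-1}$ samples. We close this gap: $N^{p-2}\,\mathrm{poly}(r,\log N)$ samples suffice for all spikes, and the exponent $p-2$ is optimal on the natural time scale of the dynamics. The number of spikes may grow polynomially with $N$, and we determine which spike each estimator finds and when. For odd $p$, gradient flow still needs a sign condition on its initialization, but Langevin dynamics does not.

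## 1. Introduction

Tensor PCA [RM14] is a standard model for gradient-based learning on a high-dimensional nonconvex landscape. Its multi-spiked version is a noisy orthogonal tensor decomposition problem, of the kind that arises in learning latent variable models [AGHKT14]. It is also one of the simplest settings in which several features are learned one after another from the same data.

Fix $p\ge3$, unknown orthonormal *spikes* $v_1,\dots,v_r\in\mathbb R^N$, and strengths $1\ge\lambda_1\ge\dots\ge\lambda_r>0$. We observe $M$ independent copies of $\sqrt N\sum_i\lambda_iv_i^{\otimes p}+\Xi$, where $\Xi$ has i.i.d. standard Gaussian entries. Averaging, symmetrizing and dividing by $\sqrt N$ gives
$$Y=\sum_{i=1}^r\lambda_iv_i^{\otimes p}+E .$$
Maximum likelihood estimation amounts to maximizing
$$F(X)=\frac1p\sum_{j=1}^r\lambda_j\langle Y,x_j^{\otimes p}\rangle$$
over the Stiefel manifold $\mathrm{St}(N,r)=\{X=(x_1,\dots,x_r):X^\top X=I_r\}$.

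*Langevin dynamics* at inverse temperature $\beta$ is the diffusion on $\mathrm{St}(N,r)$ with generator $\langle\nabla F,\nabla\,\cdot\,\rangle+\frac{\sigma^2}2\Delta$, where $\sigma^2=1/(\beta N\sqrt M)$. The case $\beta=\infty$ is *gradient flow*. This is the usual scaling up to a linear time change, under which bounded time becomes time $O(\sqrt M)$. We write $m_{ij}=\langle v_i,x_j\rangle$. The dynamics *recovers all spikes* if $|m_{ij}|=1-o(1)$ along a perfect matching of rows to columns.

For $r=1$, Ben Arous, Gheissari and Jagannath [BGJ20a] proved that these dynamics succeed when $M=N^\alpha$ with $\alpha>p-2$. Spectral and sum-of-squares methods need only about $N^{(p-2)/2}$ samples [RM14, HSS15], but our subject is the gradient dynamics itself.

Ben Arous, Gerbelot and Piccolo analyzed the case of fixed $r$, for Langevin dynamics [BGP24a] and for gradient flow [BGP24b]. They discovered that the spikes are found one at a time, a phenomenon they call *sequential elimination*. Their sample exponent is $p-2$ for the first spike and $p-1$ for all spikes. For odd $p$, these results concern positive initial correlations. For online SGD, which uses a fresh sample at every step, they obtain the exponent $p-2$ for all spikes [BGP24c]. This leaves the following question.

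> *Does reusing the data cost a factor of $N$ in sample complexity once there is more than one spike?*

### 1.1 Our Results

We show that it does not. Below, $c,C>0$ depend only on $p$, and $L=\max\{r,1/\lambda_r,\log N\}$.

**Theorem 1.1 (Informal).** *Fix $\beta\in(0,\infty]$, let $L\le N^c$ and $M\ge L^CN^{p-2}$, and initialize uniformly at random. In each of the following cases, the dynamics recovers all spikes in time $o(\sqrt M)$ with probability $1-O(1/L)$.*

1. *The order $p$ is even.*
2. *The order $p$ is odd, $\beta<\infty$, and $M\le N^{p-1}$.*

No separation between the $\lambda_i$ is assumed. The upper bound on $M$ in the second case only keeps $\sigma$ from being too small. With more samples, one can keep the value of $\sigma$ prescribed for $M=N^{p-1}$.

The second result describes the trajectory. To each pair with $m_{ij}(0)^{p-2}>0$, assign the *clock*
$$\tau_{ij}=\frac1{(p-2)\lambda_i\lambda_j\,m_{ij}(0)^{p-2}}.\tag{1}$$
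The *greedy matching* repeatedly selects the smallest remaining clock and deletes its row and column. This is the greedy maximum selection of [BGP24b, BGP24c].

**Theorem 1.2 (Informal).** *Fix any $p\ge3$ and $\beta\in(0,\infty]$, and let $L\le N^c$ and $M\ge L^CN^{p-2}$. With probability $1-O(1/L)$, for every pair $(i,j)$ in the greedy matching, $|m_{ij}|$ rises from $o(1)$ to $1-o(1)$ at time $(1\pm1/L)\tau_{ij}$.*

For fixed $r$, all initial correlations are positive with probability bounded away from zero. Conditioning on this event in Theorem 1.2 closes the gap for gradient flow with odd $p$ as well. Proposition 7.1 gives a converse: for fixed $r$ and $M=o(N^{p-2})$, nothing is recovered in time $O(\sqrt M)$.

**Remark 1.3.** The proof does not need Gaussian noise. If the spikes are uniformly random, it applies to every tensor $E$ that is independent of them and has injective norm at most $L^{-C}N^{-(p-2)/2}$. Sharp transition times for polynomially many features are known for online SGD on shallow networks [RNWL25]. There the noise is a martingale, whereas here the same noise acts at all times.

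### Organization

Section 2 outlines the argument, and Section 3 fixes notation and collects basic estimates. Section 4 studies the scalar equations that govern individual correlations. Section 5 constructs a family of processes that do not depend on the spikes. Section 6 proves the formal version of Theorems 1.1 and 1.2, and Section 7 proves the converse.

## 2. Proof Sketch

Let $\varepsilon\asymp M^{-1/2}$ be the injective norm of $E$. We ignore powers of $L$ in this section.

### 2.1 A Race between Clocks

While the correlations are small, each one satisfies
$$dm_{ij}\approx\big(\lambda_i\lambda_jm_{ij}^{p-1}+b_{ij}\big)\,dt+\sigma\,dW_{ij},\qquad b_{ij}=\lambda_jE(v_i,x_j,\dots,x_j).$$
Without the last two terms, the solution explodes at time (1). The first correlation to become large damps the others in its row and column, and the race continues among the rest.

The difficulty is the *noise drift* $b_{ij}$. Initially the signal drift has size $N^{-(p-1)/2}$, so the bound $|b_{ij}|\le\varepsilon$ suffices only when $M\gg N^{p-1}$. Any improvement must use that $E$ is independent of the spikes. Indeed, take $r=1$, $\lambda_1=1$, $p$ odd, and $E(x,\dots,x)=-\varepsilon\langle v_1,x\rangle\|x\|^{p-1}$. Gradient flow then obeys $\dot m=(m^{p-1}-\varepsilon/p)(1-m^2)$ and fails whenever $\varepsilon\gg N^{-(p-1)/2}$.

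The bounding flows method [BGJ20a, BGJ20b] controls $b_{ij}$ by an expansion around the initial point, which is independent of the data. That independence is lost by the time the first spike has been recovered.

### 2.2 Controlling the Noise Drift via Spike-Free Processes

Along a trajectory computed without the spikes, the noise drift is only $\varepsilon N^{-1/2}$, because $v_i$ is then an independent random direction. Das and Schramm [DS26] use this observation for a single spike, and transfer it to the true dynamics by Girsanov's theorem. We transfer it pathwise, as in the auxiliary sequence method of Chen, Chi, Fan and Ma [CCFM19], which also covers zero temperature.

A single spike-free trajectory is not enough. When a column reaches its spike, it has moved a constant distance from its spike-free counterpart. Through the orthogonality constraint, this changes the force on every other column.

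We show that, up to errors of size $N^{-1/2}$, such a column simply stops acting on the others. The spikes therefore influence the remaining columns only through $r$ numbers, the times at which the columns leave. We define a spike-free process for every possible list of departure times and take a union bound over all lists. This yields
$$|b_{ij}|\lesssim\varepsilon\big(N^{-1/2}+\|V^\top x_j\|\big),\qquad V=(v_1,\dots,v_r),$$
along the whole trajectory. This drift is negligible as soon as $\varepsilon\ll N^{-(p-2)/2}$.

### 2.3 Negative Correlations for Odd $p$

For odd $p$, the signal pushes a negative correlation towards zero but never across it. At distance $\sigma^{2/p}$ from zero, the Brownian term takes over and carries it to the positive side. Our bound on $b_{ij}$ remains negligible at this finer scale. Negative entries thus receive finite clocks too, and the greedy matching becomes perfect.

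## 3. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|E\|_{\rm inj}$ for the supremum of $|E(u_1,\dots,u_p)|$ over unit vectors. We set $\mathrm{sym}(Q)=(Q+Q^\top)/2$ and $a_{ij}=\lambda_i\lambda_j$. The $j$-th column of $m=V^\top X$ is $m_j$. A pair $e=(i,j)$ is an *entry*, and a *line* is a row or a column. For a path $w$, let $\mathrm{osc}_n(w)=\sup_{s,t\in[n,n+1]}\|w(t)-w(s)\|$.

### 3.1 Langevin Dynamics on the Stiefel Manifold

We give $\mathrm{St}(N,r)$ the metric induced by $\mathbb R^{N\times r}$, so the tangent projection at $X$ is $Q\mapsto Q-X\,\mathrm{sym}(X^\top Q)$. The Euclidean gradient of $F$ is $VA+h(X)$. Here $A_{ij}=a_{ij}m_{ij}^{p-1}$, and $h(X)$ has columns $h_j(x_j)=\lambda_jE(\cdot,x_j,\dots,x_j)$. Define
$$\Lambda^S=\mathrm{sym}(m^\top A),\qquad\Lambda^E(X)=\mathrm{sym}(X^\top h(X)),\qquad\Lambda=\Lambda^S+\Lambda^E(X).$$
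With $B$ a standard Brownian motion in $\mathbb R^{N\times r}$, the dynamics in Itô form is
$$dX=\big(VA+h(X)-X\Lambda-\gamma X\big)dt+\sigma\,dB-dU,\qquad dU=\sigma X\,\mathrm{sym}(X^\top dB).\tag{2}$$
Here $U(0)=0$, and $\gamma=\frac{\sigma^2}2\big(N-\frac{r+1}2\big)$ is the correction that preserves $X^\top X=I_r$.

Set $b=V^\top h(X)$, $W=V^\top B$ and $w=\sigma W-V^\top U$. Then
$$dm=(A+b-m\Lambda-\gamma m)\,dt+dw.\tag{3}$$

### 3.2 Standing Assumptions and Scales

**Assumption 3.1.** The matrices $V$ and $X(0)$ are uniform on $\mathrm{St}(N,r)$, and $V,X(0),B$ are independent. The symmetric tensor $E$ is deterministic. For some $\varepsilon>0$, some $L\ge\max\{2,r,1/\lambda_r,\log N\}$, and a sufficiently large $C_\star=C_\star(p)$,
$$N\ge L^{C_\star},\qquad\max\{\|E\|_{\rm inj},\,N\sigma^2\}\le\varepsilon\le L^{-C_\star}N^{-(p-2)/2}.$$

The *thermal case* is the case where $p$ is odd and $N\sigma^2\ge L^{-1}\max\{\varepsilon,N^{-(p-1)/2}\}$.

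Until the end of Section 6, we use three levels of constants, chosen in this order.

- The letters $c,C$ denote constants depending only on $p$, and $x\lesssim y$ means $x\le L^Cy$.
- We set $K=L^{C_1}$, where $C_1=C_1(p)$ is much larger than every exponent hidden in $\lesssim$.
- We write $x\ll y$ if, for each fixed $n$, we have $x\le K^{-n}y$ once $C_\star$ is large enough.

Let $\rho=\sigma^{2/p}$ in the thermal case and $\rho=N^{-1/2}$ otherwise. Define
$$T=K\rho^{-(p-2)},\quad\ell_0=KN^{-1/2},\quad\ell=K^2N^{-1/2},\quad\xi=\varepsilon+\sigma+N^{-p},\quad\kappa=L^{-11}.$$
In the thermal case, $L^{-1}N^{-(p+1)/(2p)}\le\rho\ll N^{-1/2}$ and $\varepsilon T\le LKN\rho^2$. In both cases, it follows that $T\le N^p$ and
$$\varepsilon T\ll\sqrt N\rho\le1,\qquad\sigma\sqrt T+\xi\ll N^{-1/2},\qquad\xi^2T+\ell^2\ll\rho,\qquad T\ell^{p-1}\ll1.\tag{4}$$
For the last relation, note that $T\ell^{p-1}=K\ell(\ell/\rho)^{p-2}\le K^CN^{-1/p}$. Dividing the first and third relations by $T$ gives
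$$\varepsilon\ll\ell^{p-2},\qquad\xi^2\ll\ell^{p-1}.\tag{5}$$

### 3.3 Damped Equations and Brownian Estimates

**Lemma 3.2 (Damping).** *Let $\omega$ be a continuous path, and suppose $dq=(-\alpha q+f)\,dt+d\omega$ on $[t_0,t]$ with $\alpha\ge0$. Put $\Psi(s)=\exp(-\int_s^t\alpha)$. Then*
$$q(t)=\Psi(t_0)q(t_0)+\int_{t_0}^t\Psi f\,ds+\zeta(t),\qquad|\zeta(t)|\le\sup_{t_0\le s\le t}|\omega(t)-\omega(s)|.$$
*If $\alpha\ge\alpha_0>0$, then also $|\zeta(t)|\le\sum_{0\le n\le t}e^{-\alpha_0(t-n-1)}\mathrm{osc}_n(\omega)$.*

*Proof.* Variation of constants and integration by parts give
$$\zeta(t)=\Psi(t_0)\big(\omega(t)-\omega(t_0)\big)+\int_{t_0}^t\alpha(s)\Psi(s)\big(\omega(t)-\omega(s)\big)ds.$$
This averages $\omega(t)-\omega(s)$ against a probability measure that gives mass $\Psi(s)$ to $[t_0,s]$. Both bounds follow. ∎

**Lemma 3.3 (Brownian Estimates).** *With probability $1-O(L^{-2})$, the following hold for all $i,j$, all $t\le T$ and all integers $0\le n\le T$.*

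1. *$\sigma\|W(t)\|+\|U(t)\|\lesssim\sigma\sqrt T$, and $\mathrm{osc}_n(\sigma W)+\mathrm{osc}_n(U)\lesssim\sigma$.*
2. *$|(V^\top U(t))_{ij}|\lesssim\ell\sigma\sqrt T$, provided row $i$ of $m$ has entries bounded by $\ell$ throughout $[0,t]$.*
3. *$\sum_{0\le n\le T}\mathrm{osc}_n\langle u,B_j\rangle\lesssim T+\sqrt{NT}$ for every unit vector $u$.*

*Proof.* The total quadratic variations of $\sigma W$ and $U$ grow at rate at most $\sigma^2r^2$. The Burkholder–Davis–Gundy inequality with exponent $\log N\le L$ and a union bound give the first claim. For the second, stop $(V^\top U)_{ij}$ when an entry of row $i$ exceeds $\ell$. The stopped martingale has quadratic variation at most $\sigma^2r\ell^2T$, so Doob's inequality applies.

For fixed $u$, the third sum has i.i.d. subgaussian terms. It therefore exceeds $C(T+\sqrt{NT})$ with probability at most $e^{-3N}$. The sum is a seminorm in $u$, so a union bound over a $\frac12$-net of size $5^N$ finishes the proof. ∎

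On this event, (4) gives $\sup_{t\le T}\|w(t)\|\ll N^{-1/2}$.

## 4. Analysis of the Scalar Clocks

In this section we show that the clocks are well separated and stable under perturbation. If $m_e(0)^{p-2}>0$, define $\tau_e$ by (1). For the other entries, in the thermal case, let $\tau_e$ be the explosion time of
$$du=a_eu^{p-1}dt+\sigma\,dW_e,\qquad u(0)=m_e(0).$$
Outside the thermal case, give these entries the clock $\tau_e=\infty$. From now on, the greedy matching is formed from all finite clocks.

A *perturbed path* for $e$ is a continuous function $u$ on an interval $[0,t_*]\subseteq[0,T]$ such that
$$u(t)=m_e(0)+\sigma W_e(t)+\int_0^ta_eu^{p-1}\,ds+\eta(t),\qquad\sup|\eta|\le\rho/K^2.$$

**Lemma 4.1 (Separation and Stability of Clocks).** *With probability $1-O(L^{-2})$, the following hold.*

1. *Every finite clock satisfies $N^{(p-2)/2}\lesssim\tau_e\lesssim\rho^{-(p-2)}$. All clocks are finite for even $p$ and in the thermal case.*
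2. *For any two entries with finite clocks, the smaller clock is at most $1-5\kappa$ times the larger.*
3. *Every perturbed path has $|u|<\ell_0$ up to time $(1-\kappa)\tau_e$. If it is defined up to time $(1+\kappa)\tau_e$, then $|u|$ reaches $\ell$ by that time. For odd $p$, it satisfies $u>-\ell_0$ throughout.*

*Proof.* The variables $g_e=\sqrt Nm_e(0)$ are rescaled entries of a Haar orthogonal matrix. They are subgaussian and have bounded densities. On the event $\max_e|g_e|\le L$, each pair of them has a bounded joint density. Hence, with probability $1-O(L^{-2})$, we have $L^{-4}\le|g_e|\le L$ for all $e$, and the clocks given by (1) satisfy claims 1 and 2.

We may also assume $\sigma\|W\|\ll N^{-1/2}$ on $[0,T]$. Then $|\sigma W_e+\eta|\le\delta:=2K^{-2}N^{-1/2}$. For odd $p$ the drift is nonnegative, so $u\ge m_e(0)-\delta>-\ell_0$.

**Case 1: $m_e(0)^{p-2}>0$.** By symmetry, take $m_e(0)>0$. A first-crossing argument places $u$ between the solutions of $\dot y=a_ey^{p-1}$ started at $m_e(0)\pm2\delta$. These explode at times within a factor $1\pm\kappa/2$ of $\tau_e$. When the upper solution reaches $\ell_0$, at most a fraction $(2L/K)^{p-2}<\kappa/2$ of its lifetime remains. This proves claim 3.

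**Case 2: $p$ odd and $m_e(0)<0$, outside the thermal case.** The function $\tilde u=u-\sigma W_e-\eta$ is nondecreasing and starts below zero. While it lies in $[0,\delta]$, its derivative is at most $(2\delta)^{p-1}$. Crossing this interval thus takes longer than $T$, and so $u\le2\delta<\ell_0$.

**Case 3: $p$ odd and $m_e(0)<0$, in the thermal case.** Condition on $m(0)$. Rescale space by $\rho_e=(\sigma^2/a_e)^{1/p}$ and time by $\rho_e^2/\sigma^2$. The unperturbed equation becomes $dy=y^{p-1}dt+d\widehat W$, with $y(0)<0$ and $\widehat W$ a standard Brownian motion. Let $\theta$ be its explosion time.

Let $y_\pm$ have the same initial value and noise, with drifts
$$f_+(y)=(|y|+K^{-2})^{p-1},\qquad f_-(y)=(|y|-K^{-2})_+^{p-1}.$$
By comparison, both $y$ and $(u-\eta)/\rho_e$ lie between $y_-$ and $y_+$. Let $\theta_+$ be the time at which $y_+$ hits $K$, and let $\theta_-$ be the explosion time of $y_-$. Since $\ell_0/\rho_e>K+1$, the interval $[\theta_+,\theta_-]$ contains $\theta$ and the rescaled times at which $u$ hits $\ell_0$ and $\ell$.

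For a drift $f$ as above, the expected time to reach a level $R\le\infty$ is $\int_{y(0)}^RJ_f(x)\,dx$ (see [KS91, Section 5.5]), where
$$J_f(x)=2\int_0^\infty\exp\Big(-2\int_{x-z}^xf\Big)dz.$$
We have
$$\int_{x-z}^xf_-\ge cz(|x|+z)^{p-1}-z,\qquad\int_{x-z}^x(f_+-f_-)\le CK^{-2}z(1+|x|+z)^{p-2}.$$
Consequently $J_{f_-}(x)\le C(1+|x|)^{1-p}$ and $J_{f_-}(x)-J_{f_+}(x)\le CK^{-2}(1+|x|)^{-p}$. Integrating gives
$$\mathbb E\theta\le C,\qquad\mathbb E(\theta_--\theta_+)\le C/K.\tag{6}$$

Next we show that $\theta$ has a bounded density. The process $y$ hits zero before it explodes. Let $\vartheta$ be the additional time it takes to leave $(-1/p,1/p)$. By Girsanov's theorem and Itô's formula, the density of this part of the path with respect to Brownian motion is
$$\exp\Big(\frac{y_\vartheta^p}p-\frac12\int_0^\vartheta\big((p-1)y^{p-2}+y^{2p-2}\big)dt\Big)\le e^{1+\vartheta}.$$
The Brownian exit time has density at most $Ce^{-\pi^2p^2t/8}$, so $\vartheta$ has a bounded density. Given the side of exit, $\theta-\vartheta$ is independent of $\vartheta$. Hence $\theta$ has a bounded density too.

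Combining this with (6), outside probability $O(L^{-4})$ we have $L^{-4}\le\theta\le L^4$ and $\theta_--\theta_+\le L^4/K<\kappa\theta$. A union bound over entries gives claims 1 and 3.

Finally, given $m(0)$, the variable $\theta$ is independent of all other clocks. On $\{\theta\le L^4\}$, it violates claim 2 with a given other clock with probability $O(\kappa L^4)$. There are at most $L^4$ pairs of entries, which proves claim 2. ∎

## 5. Spike-Free Reference Processes

We now define the processes with which the dynamics will be compared. For a list of *departure times* $\mathbf d\in[0,T]^r$, let $Z^{\mathbf d}=(z_1,\dots,z_r)$ solve
$$dz_j=\Big(h_j(z_j)-\sum_{l:\,t\le d_l}z_l\,\Lambda^E_{lj}(Z)-\gamma z_j\Big)dt+\sigma\,dB_j,\qquad z_j(0)=x_j(0).\tag{7}$$
Column $l$ exerts no force on the others after time $d_l$. The noise is additive, so (7) is solved pathwise for all $\mathbf d$ at once. The solution need not lie on the Stiefel manifold.

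**Lemma 5.1 (Uniform Bound on the Noise Drift).** *With probability $1-O(L^{-2})$, for all $\mathbf d\in[0,T]^r$, all $t\le T$ and all $i,j$,*
$$\|z_j(t)\|\le2,\qquad|\langle v_i,z_j(t)\rangle|\lesssim N^{-1/2},\qquad|\langle v_i,h_j(z_j(t))\rangle|\lesssim\varepsilon N^{-1/2}.$$

*Proof.* Since $N\sigma^2T\ll1$, two bounds hold outside probability $O(L^{-2})$. First, $\sigma\|B_j\|\le\frac12$ on $[0,T]$. Second, the increments of $\sigma B$ over subintervals of length $N^{-2}$ are at most $N^{-1/2}$. Fix such a path $B$, and fix $X(0)$.

While all columns have norm at most $2$, the drift in (7) has size and Lipschitz constant $\lesssim\varepsilon$. Since $\varepsilon T\ll1$, the columns never leave this ball. Grönwall's inequality then gives
$$\sup_{t\le T}\|Z^{\mathbf d}(t)-Z^{\mathbf d'}(t)\|\lesssim\varepsilon\|\mathbf d-\mathbf d'\|.$$
It therefore suffices to treat $(\mathbf d,t)$ in a grid of mesh $N^{-2}$. This grid has at most $N^{C(r+1)}\le e^{CL^2}$ points.

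Equation (7) does not involve $V$. So $v_i$ is still uniform on the sphere, while $z_j(t)$ and $h_j(z_j(t))$ are now fixed vectors. For any fixed $x$,
$$\mathbb P\big(|\langle v_i,x\rangle|>L^2\|x\|/\sqrt N\big)\le2e^{-L^4/2}.$$
A union bound completes the proof. ∎

## 6. Recovery of All Spikes at the Rank-One Threshold

This section proves the following formal version of Theorems 1.1 and 1.2.

**Theorem 6.1 (Sequential and Persistent Recovery).** *Under Assumption 3.1, we have $\varepsilon T\le1/L$, and the following hold with probability at least $1-1/L$.*

1. *Every entry $e$ of the greedy matching has $\tau_e\le T/2$ and satisfies*
$$|m_e(t)|\le\ell\ \text{ for }t\le(1-\tfrac1L)\tau_e,\qquad|m_e(t)|\ge1-N^{-1/5}\ \text{ for }(1+\tfrac1L)\tau_e\le t\le T.$$
*For odd $p$, the second bound holds without the absolute value. All other entries are at most $\ell$ in absolute value on $[0,T]$.*
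2. *The greedy matching is perfect for even $p$ and in the thermal case.*
3. *If the matching is perfect, the lower bounds in part 1 persist until time $T+\sigma^{-2}N^{-1/2}$. For $\sigma=0$, they persist forever.*

We work on the intersection of the events in Lemmas 3.3, 4.1 and 5.1. The proof is a continuity argument for the bound
$$|b_{ij}(t)|\le K\varepsilon\big(\ell+\|m_j(t)\|\big)\qquad\text{for all }i,j.\tag{H}$$
Section 6.1 derives sequential elimination from (H). Section 6.2 derives a strict improvement of (H) from sequential elimination. Both arguments are deterministic.

### 6.1 Sequential Elimination under the Drift Bound

Let $e_1,e_2,\dots$ be the greedy matching in order of selection, and let $\mu_k=|m_{e_k}|$. Let $s_k$ and $t_k$ be the first times at which $\mu_k$ equals $\ell$ and $3/4$, respectively, and put $\bar t_k=t_k+L^5$.

The entry $e_k$ is *matched* from time $s_k$ onwards, and is *in transit* on $[s_k,t_k]$. An entry is *live* if neither of its lines contains a matched entry. Let $\mathcal D_k$ be the set of entries, other than $e_1,\dots,e_k$, that share a line with one of $e_1,\dots,e_k$.

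**Proposition 6.2 (Sequential Elimination).** *Suppose that (H) holds on $[0,t_*]\subseteq[0,T]$. Then the following hold on $[0,t_*]$, for every $k$.*

*(a) Unmatched entries are at most $\ell$ in absolute value, and matched entries are positive if $p$ is odd. Moreover,*
$$s_k\ge\min\{t_*,(1-\kappa)\tau_{e_k}\},\qquad\min\{t_*,\bar t_k\}\le(1+2\kappa)\tau_{e_k}.$$

*(b) For $t\in[s_k,t_k]$,*
$$\int_{s_k}^ta_{e_k}\mu_k^{p-1}\le3,\qquad\int_{s_k}^t\mu_k^p\lesssim\mu_k(t)^2,\qquad\varepsilon\int_{s_k}^t\mu_k\ll\ell.$$

*(c) After $t_k$, we have $\mu_k\ge0.7$. After $\bar t_k$, we have $1-\mu_k\lesssim N^{-1/2}$ and $\max_{e\in\mathcal D_k}|m_e|\lesssim\xi$.*

*Proof.* We argue by induction over the *epochs* $[\bar t_{k-1},\bar t_k]$, with $\bar t_0=0$. The interval after the last selected entry is handled in the same way, with Steps 3 and 4 omitted. In epoch $k$, we continue for as long as
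$$|m_e|\le K\xi\ \text{ for }e\in\mathcal D_{k-1},\qquad|m_e|\le\ell\ \text{ for }e\notin\{e_1,\dots,e_k\}.\tag{8}$$
We will show that these inequalities stay strict. By continuity, they then hold until the epoch ends or $t_*$ is reached. Write $\mu=\max\{\ell,\mu_k\}$.

**Step 1: Expanding the drift.** We have
$$(m\Lambda^S)_{ij}=\frac12\sum_{i',j'}m_{ij'}\big(m_{i'j'}A_{i'j}+A_{i'j'}m_{i'j}\big).$$
Each summand involves three positions, $(i,j')$, $(i',j')$ and $(i',j)$. Let $R_{ij}$ collect the summands in which at most one position is matched. A line contains at most one matched entry. Hence, if $(i,j)$ is matched,
$$(m\Lambda^S)_{ij}=m_{ij}^2A_{ij}+R_{ij}.\tag{9}$$

Suppose instead that $(i,j)$ is unmatched. Let $\nu$ and $a$ be the absolute value and weight of the matched entry in its column. Let $\nu'$ and $a'$ be those of the matched entry in its row. Set $\nu$ or $\nu'$ to zero if there is no such entry. Then
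$$(m\Lambda^S)_{ij}=\alpha_{ij}m_{ij}+\tfrac12\nu'^2A_{ij}+Q_{ij}+R_{ij},\qquad\alpha_{ij}=a\nu^p+\tfrac12a'\nu'^p.\tag{10}$$
For odd $p$, this uses positivity of matched entries, which Steps 2 and 3 verify for $e_k$. The term $Q_{ij}$ is present only if both lines contain matched entries, say $(i,j')$ and $(i',j)$. In that case,
$$|Q_{ij}|\le\big(\tfrac12a\nu^{p-1}+\ell\big)|m_{i'j'}|.\tag{11}$$

Let $P=b-m\Lambda^E-\gamma m$, so that $dm=(A-m\Lambda^S+P)\,dt+dw$. We always have $|P_{ij}|\lesssim\varepsilon$ and $|R_{ij}|\lesssim\ell^2$.

Now suppose that $(i,j)$ shares no line with $e_1,\dots,e_{k-1}$. In a summand of $R_{ij}$, one of those entries can occupy only the middle position. The two outer positions then belong to $\mathcal D_{k-1}$. Every other summand has degree $p+1$, with two factors at most $\ell$ and the rest at most $\mu$. Using also (H), we obtain
$$|R_{ij}|\lesssim\ell^2\mu^{p-1}+K^2\xi^2,\qquad|P_{ij}|\lesssim K\varepsilon\mu.\tag{12}$$
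For a live entry, the second bound improves to $|P_{ij}|\lesssim K\varepsilon\ell$.

**Step 2: Live entries.** An entry that is live at time $t$ has been live on all of $[0,t]$. Suppose that $\int\mu_h^{p-1}\lesssim1$ over $[s_h,\bar t_h]\cap[0,t]$ for each $h\le k$. We sum (12) over the epochs and apply Lemma 3.3(2). This shows that $m_{ij}$ solves the equation of a perturbed path, with
$$|\eta|\lesssim K\varepsilon T\ell+T\ell^{p+1}+\ell^2+K^2\xi^2T+\ell\sigma\sqrt T\ll\rho$$
by (4). So Lemma 4.1 applies to every live entry.

For $t\le s_k$, the supposition follows from the induction hypothesis. Thus, unless $t_*$ comes first, $s_k$ lies within a factor $1\pm\kappa$ of $\tau_{e_k}$, and $m_{e_k}(s_k)>0$ for odd $p$. Every other live entry has clock at least $\tau_{e_k}/(1-5\kappa)$, and is therefore below $\ell_0$ up to time $s_k$.

**Step 3: The entry in transit.** Flipping its sign if $p$ is even, assume $m_{e_k}(s_k)=\ell$. Put
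$$\tilde\mu(t)=m_{e_k}(t)-w_{e_k}(t)+w_{e_k}(s_k),$$
so that $|\tilde\mu-m_{e_k}|\ll N^{-1/2}$. By (5) and (12), both $R_{e_k}$ and $P_{e_k}$ are $\ll\mu^{p-1}$. While $\ell/2\le\mu_k\le3/4$, equation (9) therefore gives
$$\tilde\mu'\ge\tfrac13a_{e_k}\mu_k^{p-1}.$$
Hence $\tilde\mu$ increases from $\ell$, and $m_{e_k}\in[\tilde\mu/2,2\tilde\mu]$ throughout the transit.

Changing variables to $\tilde\mu$ gives the first two bounds in (b). It also gives
$$\int\mu_k\,dt\lesssim\int_\ell^1x^{2-p}\,dx\lesssim\ell^{3-p},$$
where we use $\log N\le L$ when $p=3$. With (5), this is the third bound in (b).

The transit lasts for time $\lesssim\ell^{2-p}\lesssim\tau_{e_k}/K^2$, and $L^5\ll\tau_{e_k}$. This proves the time bounds in (a), and it verifies the supposition of Step 2 for $h=k$. All entries that remain live therefore stay below $\ell_0$ for the whole epoch.

**Step 4: Competitors during the transit.** Let $q$ be the value of an entry in $\mathcal D_k\setminus\mathcal D_{k-1}$. By Step 2, $|q(s_k)|<\ell_0$. Only one of its lines contains a matched entry, so the term $Q$ is absent. By (10) and (12), $dq=(-\alpha q+f)\,dt+dw$ with $\alpha\ge0$ and
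$$|f|\lesssim|q|^{p-1}+\ell^2\mu^{p-1}+K^2\xi^2+K\varepsilon\mu.$$
As long as $|q|\le3\ell_0$, the integral of the first term over the transit is $\lesssim\ell_0^{p-1}\ell^{2-p}\le\ell_0/K$. The other integrals are $\ll\ell_0$, by (4) and (b). Lemma 3.2 now gives $|q|\le2\ell_0$ on $[s_k,t_k]$.

**Step 5: Matched entries after their transit.** Let $h\le k$ and $t\ge t_h$. By (9), the drift of $\mu_h$ is $a_{e_h}\mu_h^{p-1}(1-\mu_h^2)$, up to an error $\lesssim\varepsilon+\ell^2\ll N^{-1/2}$. Subtract the noise as in Step 3. While $\mu_h\ge0.7$, we obtain
$$\tilde\mu'\ge L^{-3}(1-\tilde\mu)-N^{-1/2}.$$
It follows that $\mu_h$ stays above $0.7$, and that $1-\mu_h\lesssim N^{-1/2}$ after time $t_h+L^5$.

**Step 6: Damped entries.** Let $h\in\{k-1,k\}$ with $h\ge1$, let $t\ge t_h$, and put $n_h=\max_{e\in\mathcal D_h}|m_e|$. Step 4 and (8), applied in epoch $h$, give $n_h(t_h)\le2\ell_0$.

Fix $(i,j)\in\mathcal D_h$. Step 5 gives $\alpha_{ij}\ge cL^{-2}$. The entry $(i',j')$ in (11) also belongs to $\mathcal D_h$. Each summand of $R_{ij}$ has one position in $\mathcal D_h$ and another unmatched position, so $|R_{ij}|\lesssim\ell n_h$.

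Let $\chi(t)=\frac12a_e|m_e|^{p-1}$ while an entry $e$ is in transit, and $\chi(t)=0$ otherwise. If $\nu\ge0.7$, then $\frac12a\nu^{p-1}\le\frac57\alpha_{ij}$. Otherwise $\frac12a\nu^{p-1}\le\chi$. Thus $dm_{ij}=(-\alpha_{ij}m_{ij}+f)\,dt+dw_{ij}$, with
$$|f|\le\big(\tfrac57\alpha_{ij}+\chi+L^C\ell\big)n_h+L^C\varepsilon.$$

Let $\zeta_{ij}$ solve $d\zeta=-\alpha_{ij}\zeta\,dt+dw_{ij}$ with $\zeta(t_h)=0$. Lemmas 3.2 and 3.3(1) give $|\zeta_{ij}|\lesssim\sigma$. The Lipschitz function $\tilde n=\max_{e\in\mathcal D_h}|m_e-\zeta_e|$ then satisfies, almost everywhere,
$$\tilde n'\le(\chi-L^{-3})\tilde n+L^C\xi.$$

By (b), $\chi$ has integral at most $3/2$ over each transit. By (a) and Lemma 4.1, consecutive transits are at least $\kappa\tau_{e_1}\gg1$ apart. Therefore $\int_s^t(\chi-L^{-3})\le C-L^{-3}(t-s)/2$, and
$$n_h(t)\le C\ell_0\,e^{-L^{-3}(t-t_h)/2}+L^C\xi.$$
The constants here do not depend on $h$. The right side is always less than $\ell$. After $\bar t_h$ it is $\lesssim\xi$, because $e^{-L^2/2}\le N^{-p}$.

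This completes the proof of (c). Steps 2, 4 and 6 show that (8) stays strict, which closes the induction. ∎

### 6.2 Improving the Drift Bound

**Proposition 6.3 (Comparison with a Reference Process).** *If (H) holds on $[0,t_*]\subseteq[0,T]$, then $|b_{ij}|\lesssim\varepsilon(\ell+\|m_j\|)$ on $[0,t_*]$ for all $i,j$.*

*Proof.* Set $d_j=t_k$ if $j$ is the column of $e_k$ and $t_k\le t_*$. Otherwise set $d_j=T$. Let $Z=Z^{\mathbf d}$. The list $\mathbf d$ depends on the spikes, but Lemma 5.1 holds for all lists simultaneously.

Call column $j$ *active* at times $t\le d_j$. An inactive column has $\|m_j\|\ge0.7$, so the claim for it follows from $|b_{ij}|\le\varepsilon$. Define $\Pi=I-VV^\top$ and
$$\mathcal I(t)=\varepsilon\int_0^t\sum_{l\text{ active}}\|x_l-z_l\|\,ds.$$

Let $j$ be active at time $t$. Subtract (7) from (2) and apply $\Pi$. The term $VA$ vanishes and the terms $\sigma B$ cancel, leaving
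$$\|\Pi(x_j-z_j)(t)\|\lesssim\mathcal I(t)+\|U(t)\|+\sum_l\int_0^{t\wedge d_l}|\Lambda^S_{lj}|\,ds+\sum_{l:\,d_l<t}\Big\|\int_{d_l}^t\Lambda_{lj}\,\Pi x_l\,ds\Big\|.\tag{13}$$
We know that $\|U\|\ll\ell$, so it remains to bound the two sums.

**Active columns.** A matched entry in an active column is in transit. Let $\mu$ be the maximum of $\ell$ and the absolute value of the entry in transit, if there is one. For active $l\ne j$, we have $|\Lambda^S_{lj}|\lesssim\ell\mu^{p-1}$. By Proposition 6.2(b) and (4), its integral is $\lesssim T\ell^p+\ell\lesssim\ell$. For $l=j$, the same proposition gives
$$\int_0^t|\Lambda^S_{jj}|\lesssim T\ell^p+\|m_j(t)\|^2\lesssim\ell+\|m_j(t)\|.$$

**Inactive columns.** Let $l$ be the column of $e_k$. On $[t_k,\bar t_k]$ we have $|\Lambda_{lj}|\lesssim\ell$, so this interval contributes $\lesssim\ell$.

After $\bar t_k$, every summand of $\Lambda^S_{ll'}$ with $l'\ne l$ contains an entry of $\mathcal D_k$. Hence $|\Lambda_{ll'}|\lesssim\xi$, while $\Lambda_{ll}+\gamma\ge L^{-3}$. For a unit vector $u$ orthogonal to the spikes, (2) shows that $q=\langle u,x_l\rangle$ satisfies
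$$dq=\big(-(\Lambda_{ll}+\gamma)q+f\big)dt+d\langle u,\sigma B_l-U_l\rangle,\qquad|f|\lesssim\xi.$$
Integrate the conclusion of Lemma 3.2 in time and use parts 1 and 3 of Lemma 3.3. Uniformly in $u$,
$$\int_{\bar t_k}^t|q|\,ds\lesssim1+\xi T+\sigma\big(T+\sqrt{NT}\big)\lesssim1+\xi T.$$
Taking the supremum over $u$ and using (4), we get
$$\Big\|\int_{\bar t_k}^t\Lambda_{lj}\,\Pi x_l\,ds\Big\|\lesssim\xi+\xi^2T\ll\ell.$$

**Conclusion.** Lemma 5.1 gives $\|V^\top(x_j-z_j)\|\le\|m_j\|+\ell$. Together with (13), this shows that every active column satisfies
$$\|x_j(t)-z_j(t)\|\lesssim\ell+\|m_j(t)\|+\mathcal I(t).$$
Integrating and using the last bound of Proposition 6.2(b) yields $\mathcal I(t)\lesssim\ell+\varepsilon T\,\mathcal I(t)$. Since $\varepsilon T\ll1$, we conclude that $\mathcal I(t)\lesssim\ell$. Finally, Lemma 5.1 gives
$$|b_{ij}|\le|\langle v_i,h_j(z_j)\rangle|+C\varepsilon\|x_j-z_j\|\lesssim\varepsilon(\ell+\|m_j\|).\qquad∎$$

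### 6.3 Proof of Theorem 6.1

The bound $\varepsilon T\le1/L$ follows from (4). By Lemma 5.1, (H) holds strictly at time zero. Let $t_*$ be the largest time in $[0,T]$ such that (H) holds on $[0,t_*]$. By Proposition 6.3, it holds there with $K/2$ in place of $K$. Both sides of (H) are continuous, so $t_*=T$. Parts 1 and 2 now follow from Proposition 6.2 and Lemma 4.1.

For part 3, relabel the spikes so that the matching is the diagonal. For even $p$, also change their signs so that $m_{jj}(T)>0$. Put
$$\Phi=\sum_j(1-m_{jj})=\tfrac12\|X-V\|^2.$$
Proposition 6.2(c) gives $\Phi(T)\lesssim N^{-1/2}$. For $j\ne l$, we have $|m_{jl}|\le\sqrt{2\Phi}$ and $|\Lambda^S_{jl}|\lesssim\sqrt\Phi$. Orthogonality gives
$$|m_{jl}+m_{lj}|=|\langle x_j-v_j,x_l-v_l\rangle|\le\Phi.$$

Take the trace in (3) and use that $\Lambda^S$ is symmetric. The drift of $\Phi$ is then at most
$$-\sum_ja_{jj}m_{jj}^{p-1}(1-m_{jj}^2)+L^C\big(\Phi^{3/2}+\varepsilon\big).$$
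This is negative whenever $\frac12N^{-1/5}\le\Phi\le N^{-1/5}$. By Doob's inequality, the oscillation of $w$ on $[T,T+\sigma^{-2}N^{-1/2}]$ is $\lesssim N^{-1/4}$, outside probability $O(L^{-2})$. For $\sigma=0$ it vanishes. Hence $\Phi$ cannot cross this interval of values.

The total failure probability is $O(L^{-2})\le1/L$. ∎

### 6.4 Proof of Theorems 1.1 and 1.2

The Gaussian noise, the initialization and the Brownian motion are rotation invariant. We may therefore take $V$ to be uniform and independent of them. A net argument gives $\|E\|_{\rm inj}\le C_p/\sqrt M$ with probability at least $1-e^{-N}$ [TS14]. Condition on such an $E$, and set $\varepsilon=\max\{C_p,1/\beta\}/\sqrt M$.

For large $N$, Assumption 3.1 holds whenever $L\le N^{1/C_\star}$ and $M\ge L^{2C_\star+1}N^{p-2}$. If moreover $p$ is odd, $\beta<\infty$ and $M\le N^{p-1}$, then $N\sigma^2=1/(\beta\sqrt M)$ places us in the thermal case. In that case, the proof of Lemma 4.1 shows that the clocks of negative entries are $\gtrsim\rho^{-(p-2)}$, and so exceed all clocks given by (1). They therefore only extend the matching of Theorem 1.2.

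Both theorems now follow from Theorem 6.1, since $T\le1/(L\varepsilon)=o(\sqrt M)$. ∎

## 7. Failure below the Threshold

We finish by showing that the exponent $p-2$ cannot be lowered on the time scale considered above. In this section, constants may depend on all fixed parameters.

**Proposition 7.1.** *Fix $p\ge3$, $r\ge1$, $\beta\in(0,\infty]$ and $t_0>0$, and let $M=o(N^{p-2})$. From a uniform initialization,*
$$\sup_{t\le t_0\sqrt M}\|m(t)\|=O_{\mathbb P}(N^{-1/2}).$$

*Proof.* As in Section 6.4, take $V$ uniform and condition on a tensor $E$ with $\|E\|_{\rm inj}\le C/\sqrt M$. Put $H=t_0\sqrt M$. Let $X'$ solve (2) with $A=0$, using the same $E$, $B$ and initial point. Let $U'$ be its martingale term.

Since $\sigma^2H=O(1/N)$, the processes $U$, $U'$ and $\sigma W$ are $O_{\mathbb P}(N^{-1/2})$ uniformly on $[0,H]$. The drift of $X'$ has norm $O(M^{-1/2})$ and is independent of $V$. Its projection on the spikes thus has expected norm $O((MN)^{-1/2})$. Integrating, we find that $\sup_{t\le H}\|V^\top X'\|=O_{\mathbb P}(N^{-1/2})$.

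The spike-free drift is $O(M^{-1/2})$-Lipschitz, and $\|VA-X\Lambda^S\|\le C\|m\|^{p-1}$. Grönwall's inequality applied to $X-X'$ gives, uniformly in $t\le H$,
$$\|m(t)\|\le O_{\mathbb P}(N^{-1/2})+CH\sup_{s\le t}\|m(s)\|^{p-1}.$$
Since $HN^{-(p-2)/2}\to0$, the claim follows by continuity in $t$. ∎
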